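\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\def\R{\mathbb{R}}
\def\V{\mathbb{V}}

\title[A Short Proof of Convergence for D\"umbgen's Algorithm]
{A Short Proof of Convergence for D\"umbgen's Tail Inflation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
    D\"umbgen's algorithm computes the maximum likelihood estimate of a log-convex,
    non-decreasing density ratio on the half-line. Sommer-Simpson bounded the number of
    steps it needs to reach a given accuracy by controlling the slope and intercept of
    the iterates, and through them the curvature of the objective. We give a short proof
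    that needs none of these estimates: each step is handled by one use of concavity and
    one use of Hoeffding's lemma. The proof also gives a smaller, explicit constant and
    an $O(1/k)$ error bound that does not depend on the starting point.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $f$ be a probability density on $\R_{\geq0}$, and let $0\leq x_1\leq\cdots\leq x_n$
be observations. In the tail inflation model the observations have density
$e^{\theta}f$, where $\theta$ is unknown, convex and non-decreasing. D\"umbgen's active
set algorithm~\cite{DMS} approximates the maximum likelihood estimate $\hat\theta$ by
piecewise linear functions $\theta_0,\theta_1,\ldots$. Each step adds one breakpoint and
then refits all the coefficients. We study this algorithm under a single hypothesis.

\begin{assumption}\label{assm:tail}
    For some real number $\beta$, necessarily positive, the integral
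    $\int e^{\lambda x}f(x)\,dx$ is finite exactly when $\lambda<\beta$.
\end{assumption}

Write $\Delta_k$ for the amount by which the average log-likelihood of $\theta_k$ falls
short of that of $\hat\theta$. Under hypotheses that include Assumption~\ref{assm:tail},
Sommer-Simpson~\cite[Theorem 7.1]{SS} proved that the algorithm, run with exact searches,
achieves $\Delta_k<\beta\epsilon$ within
\begin{equation}\label{eqn:SS}
    \ceil*{\frac{\Delta_0-\beta\epsilon}{\epsilon^2/(2\gamma_R)}}
    \quad\text{steps, where}\quad
    \gamma_R=\int_0^\infty(x^2+x_n^2)\,e^{s_R+m_Rx}f(x)\,dx.
\end{equation}
Here $s_R>0$ and $m_R\in(0,\beta)$ bound the intercepts and slopes of all the iterates.
Sections 5 and 6 of~\cite{SS} obtain these bounds from a level set of the objective and
turn them into a bound on its curvature.

Our purpose is to prove the theorem without that work. We show that $\gamma_R$ can be
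replaced by any number greater than $x_n^2/4$. Since $\gamma_R>x_n^2$ for every choice of
$s_R$ and $m_R$, this contains~\eqref{eqn:SS}.

The closest later work is that of D\"umbgen, M\"osching and
Str\"ahl~\cite[Lemma 3.1]{DMS}, who simplify the arguments of~\cite{SS}. Their lemma,
stated for the analogous model on the whole line, bounds the suboptimality by the
quantities in the stopping tests and allows inexact local searches. Its constants still
depend on a level set, and it does not count steps. The algorithm also has the form of the
fully corrective matching pursuit of Locatello, Tschannen, R\"atsch and
Jaggi~\cite{LTRJ}. Their $O(1/k)$ rate assumes a smoothness bound on a region containing
the iterates, which is the kind of estimate we avoid.

Our tools are classical. We compare each iterate with a Frank--Wolfe step~\cite{FW}. We
regroup that step around the target function, as Jones~\cite{Jones} and
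Barron~\cite{Barron} do for greedy approximation in Hilbert space. We then bound a
normalizing constant by Hoeffding's lemma~\cite{Hoeffding}, as is usual in the analysis of
exponential weights~\cite{CBL}. What we add is the observation that, in the present
problem, the regrouping leaves only a \emph{bounded} perturbation to estimate. Every
result we need from these papers is proved below.

Section~\ref{sec:algorithm} states the algorithm, and Section~\ref{sec:overview} explains
the idea. Section~\ref{sec:certificate} treats the stopping test,
Section~\ref{sec:step} bounds the progress made in one step, and
Section~\ref{sec:convergence} deduces the theorem.

\section{Statement of the Algorithm and Basic Facts}\label{sec:algorithm}

Let $M$ be the measure with density $f$, and let $\hat P=\frac1n\sum_i\delta_{x_i}$. Let
$\Theta$ be the set of convex, non-decreasing functions $\R_{\geq0}\to\R$, and let
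$\Theta_1$ consist of those with $\int e^\theta dM=1$. The objective used
in~\cite{DMS,SS} and its normalized version are
\[
    L(\theta):=\int\theta\,d\hat P-\int e^\theta dM+1,
    \qquad
    \ell(\theta):=\int\theta\,d\hat P-\log\int e^\theta dM.
\]
Both take values in $[-\infty,\infty)$, and $\ell$ is concave by H\"older's inequality.
We have $\ell(\theta)=\max_{c\in\R}L(\theta+c)$, and a finite maximum is attained exactly
when $\int e^{\theta+c}dM=1$. Thus $L=\ell$ on $\Theta_1$. Moreover, if a subset of
$\Theta$ contains $0$ and is closed under adding constants, then any maximizer of $L$ on
that subset lies in $\Theta_1$ and also maximizes $\ell$ there.

For $\tau\geq0$ put $V_\tau(x):=(x-\tau)^+$, and let $\V$ be the linear span of these
functions and the constants. Each $\eta\in\V$ has a unique expansion
\[
    \eta=\eta(0)+\sum_{\sigma\in D(\eta)}c_\sigma V_\sigma,\qquad c_\sigma\neq0,
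\]
over a finite set $D(\eta)$ of \emph{breakpoints}, and $\eta\in\Theta$ exactly when every
$c_\sigma$ is positive. We write $m(\eta):=\sum_\sigma c_\sigma$ for the final slope, and
$\V_S:=\{\eta\in\V:D(\eta)\subseteq S\}$.

If $\theta\in\Theta_1\cap\V$, then $\theta(x)-m(\theta)x$ is bounded, so
Assumption~\ref{assm:tail} gives $m(\theta)<\beta$. Every $v\in\V$ grows at most
linearly, so by dominated convergence
\[
    DL(\theta,v):=\frac{d}{dt}L(\theta+tv)\Big|_{t=0}
    =\int v\,d\hat P-\int ve^\theta dM.
\]
This expression is linear in $v$ and vanishes when $v$ is constant.

\begin{algorithm}
\caption{D\"umbgen's algorithm with exact searches}
\label{alg}
\begin{algorithmic}[1]
    \Require $\theta_0\in\Theta_1\cap\V$ and $\epsilon>0$
    \For{$k=0,1,2,\ldots$}
        \State $h_k\gets\sup_{\tau\geq0}DL(\theta_k,V_\tau)$
        \State \textbf{if} $h_k\leq\epsilon$ \textbf{then return} $\theta_k$
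        \State choose $\tau_k$ with $DL(\theta_k,V_{\tau_k})=h_k$
        \State $S_{k+1}\gets D(\theta_k)\cup\{\tau_k\}$
        \State $\theta_{k+1}\gets$ a maximizer of $L$ on $\Theta\cap\V_{S_{k+1}}$
    \EndFor
\end{algorithmic}
\end{algorithm}

All iterates of Algorithm~\ref{alg} lie in $\Theta_1\cap\V$. The continuous function
$\tau\mapsto DL(\theta_k,V_\tau)$ tends to $0$ at infinity, so $h_k\geq0$. It is
non-positive for $\tau\geq x_n$, because $V_\tau$ then vanishes at the data. So if
$h_k>\epsilon$, a point $\tau_k$ exists and $0\leq\tau_k<x_n$. By linearity,
\begin{equation}\label{eqn:greedy}
    DL(\theta_k,\eta)=\sum_{\sigma\in D(\eta)}c_\sigma DL(\theta_k,V_\sigma)
    \leq m(\eta)\,h_k
    \qquad(\eta\in\Theta\cap\V).
\end{equation}

Let $\hat\theta$ maximize $L$ on $\Theta$, so that
$\Delta_k=L(\hat\theta)-L(\theta_k)\geq0$. (For completeness,
Appendix~\ref{appx:existence} checks that this maximum and those in the algorithm are
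attained.) We need only the following weak form of the description of $\hat\theta$
in~\cite[Lemma 2.7]{DMS}.

\begin{lemma}\label{lem:tangents}
    For each $\theta\in\Theta$ there is $\eta\in\Theta\cap\V$ with
    $L(\eta)\geq L(\theta)$ and with at most $n$ breakpoints, all in $[0,x_n]$.
    \begin{proof}
        Take $\eta(x):=\max_i\{\theta(x_i)+\theta'(x_i+)(x-x_i)\}$. This is a maximum of
        $n$ non-decreasing affine functions, of which the last is the largest on
        $[x_n,\infty)$. By convexity $\eta\leq\theta$, with equality at every $x_i$.
    \end{proof}
\end{lemma}

We may therefore take $\hat\theta\in\Theta_1\cap\V$ with
$D(\hat\theta)\subseteq[0,x_n]$. In particular $m(\hat\theta)<\beta$.

\section{Proof of Convergence: Overview}\label{sec:overview}

To show that a step makes progress, it is enough to exhibit one good function in
$\Theta\cap\V_{S_{k+1}}$. The function used in~\cite{SS} is $\theta_k+tV_{\tau_k}$. Its
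objective value is $-\infty$ as soon as $t\geq\beta-m(\theta_k)$, and this is why that
proof must keep the slopes of the iterates away from $\beta$.

We use instead a weighted average of $\theta_k$ and $mV_{\tau_k}$, where
$m=m(\hat\theta)$, and we read it as a weighted average of two other functions:
\[
    \frac{\theta_k+s\,mV_{\tau_k}}{1+s}=\frac{(\theta_k+sw)+s\,\hat\theta}{1+s},
    \qquad w:=mV_{\tau_k}-\hat\theta.
\]
By concavity, it remains only to bound $\ell(\theta_k+sw)$ from below. The final slopes of
$mV_{\tau_k}$ and $\hat\theta$ cancel, so $w$ is bounded. Hoeffding's lemma then gives a
bound that holds whatever the distribution $e^{\theta_k}dM$ may be.

\section{Local Optimality Implies $\Delta_k\leq m(\hat\theta)h_k$}
\label{sec:certificate}

Call $\theta\in\Theta\cap\V$ \emph{locally optimal} if it maximizes $L$ on
$\Theta\cap\V_{D(\theta)}$. The zero function is locally optimal, and so is every
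$\theta_k$ with $k\geq1$. The inequality below is that of~\cite[Lemma 4.2]{SS}.

\begin{lemma}\label{lem:certificate}
    If $\theta_k$ is locally optimal, then $DL(\theta_k,\theta_k)=0$ and
    $\Delta_k\leq m(\hat\theta)h_k$.
    \begin{proof}
        On $(-1,1)$, the function $t\mapsto L(\theta_k+t\theta_k)$ is largest at $0$,
        which proves the first claim. From
        $e^{\hat\theta}-e^{\theta_k}\geq(\hat\theta-\theta_k)e^{\theta_k}$
        and~\eqref{eqn:greedy} we then get
        \[
            \Delta_k\leq DL(\theta_k,\hat\theta-\theta_k)
            =DL(\theta_k,\hat\theta)\leq m(\hat\theta)h_k.\qedhere
        \]
    \end{proof}
\end{lemma}

\section{A Lower Bound on the Progress of One Step}\label{sec:step}

Hoeffding's lemma~\cite{Hoeffding} says that if $Q$ is a probability measure and $w$ takes
values in an interval of length $d$, then
\begin{equation}\label{eqn:hoeffding}
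    \log\int e^{sw}dQ\leq s\int w\,dQ+\frac{s^2d^2}{8}\qquad(s\in\R).
\end{equation}
Indeed, the two sides agree to first order at $s=0$. The second derivative of the left
side is the variance of $w$ under the probability measure proportional to $e^{sw}dQ$, and
so is at most $d^2/4$.

\begin{lemma}\label{lem:step}
    Suppose the algorithm steps from $\theta_k$ to $\theta_{k+1}$. Let
    $\eta\in\Theta_1\cap\V$ have its breakpoints in $[0,x_n]$, and put $m=m(\eta)$. Then
    for all $s\geq0$,
    \begin{equation}\label{eqn:step}
        (1+s)L(\theta_{k+1})\geq L(\theta_k)+sL(\eta)
        +s\bigl[mh_k-DL(\theta_k,\eta)\bigr]-\frac{s^2m^2x_n^2}{8}.
    \end{equation}
    Consequently,
    \begin{equation}\label{eqn:recursion}
        \Delta_k-\Delta_{k+1}\geq\frac{2\Delta_{k+1}^2}{\beta^2x_n^2}.
    \end{equation}
    \begin{proof}
        Put
        \[
            w:=mV_{\tau_k}-\eta
            =-\eta(0)+\sum_{\sigma\in D(\eta)}c_\sigma(V_{\tau_k}-V_\sigma).
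        \]
        The values of $V_{\tau_k}-V_\sigma$ lie between $0$ and $\sigma-\tau_k$, and
        $|\sigma-\tau_k|\leq x_n$. Hence $w$ takes values in an interval of length
        $mx_n$. Applying~\eqref{eqn:hoeffding} with $dQ=e^{\theta_k}dM$ gives
        \[
            \ell(\theta_k+sw)
            =L(\theta_k)+s\int w\,d\hat P-\log\int e^{sw}dQ
            \geq L(\theta_k)+sDL(\theta_k,w)-\frac{s^2m^2x_n^2}{8}.
        \]
        The function $(\theta_k+smV_{\tau_k})/(1+s)$ lies in $\Theta\cap\V_{S_{k+1}}$,
        where $\theta_{k+1}$ maximizes $\ell$. Since $\ell$ is concave on all of $\V$,
        \[
            (1+s)L(\theta_{k+1})
            \geq(1+s)\,\ell\Bigl(\frac{(\theta_k+sw)+s\eta}{1+s}\Bigr)
            \geq\ell(\theta_k+sw)+sL(\eta).
        \]
        As $DL(\theta_k,w)=mh_k-DL(\theta_k,\eta)$, the last two displays
        prove~\eqref{eqn:step}.

        Now take $\eta=\hat\theta$. The bracket in~\eqref{eqn:step} is non-negative
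        by~\eqref{eqn:greedy}, and $m<\beta$. Therefore
        $\Delta_k-\Delta_{k+1}\geq s\Delta_{k+1}-s^2\beta^2x_n^2/8$, and the choice
        $s=4\Delta_{k+1}/(\beta x_n)^2$ gives~\eqref{eqn:recursion}.
    \end{proof}
\end{lemma}

\section{Proof of Convergence}\label{sec:convergence}

Taking $\gamma=\gamma_R$ in the next result gives Theorem 7.1 of~\cite{SS}.

\begin{theorem}\label{thm:main}
    Run Algorithm~\ref{alg} from $\theta_0\in\Theta_1\cap\V$ with tolerance $\epsilon>0$.
    Fix any $\gamma>x_n^2/4$ and put
    \[
        K_\epsilon:=
        \ceil*{\frac{L(\hat\theta)-L(\theta_0)-\beta\epsilon}{\epsilon^2/(2\gamma)}}.
    \]
    Let $\theta_k$ be an iterate with $k\geq1$. If $k\geq K_\epsilon$, or if the
    algorithm returns $\theta_k$, then
    \[
        L(\hat\theta)-L(\theta_k)<\beta\epsilon.
    \]
    If $\theta_0$ is locally optimal, the same bound holds when $\theta_0$ is returned,
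    and
    \[
        K_\epsilon\leq\ceil*{\frac{\beta(h_0-\epsilon)}{\epsilon^2/(2\gamma)}}.
    \]
    \begin{proof}
        Let $k\geq\max(1,K_\epsilon)$, and suppose that $\Delta_k\geq\beta\epsilon$.
        By~\eqref{eqn:recursion} the sequence $(\Delta_j)$ is non-increasing, so
        $\Delta_1,\ldots,\Delta_k$ are all at least $\beta\epsilon$.
        By~\eqref{eqn:recursion} again, each of the first $k$ steps gains at least
        $2\epsilon^2/x_n^2>\epsilon^2/(2\gamma)$. Hence
        \[
            \Delta_k<\Delta_0-\frac{k\epsilon^2}{2\gamma}\leq\beta\epsilon,
        \]
        a contradiction.

        The other claims follow from Lemma~\ref{lem:certificate}. If a locally optimal
        $\theta_k$ is returned, then $\Delta_k\leq m(\hat\theta)\epsilon<\beta\epsilon$.
        If $\theta_0$ is locally optimal, then $\Delta_0\leq\beta h_0$, which gives the
        bound on $K_\epsilon$.
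    \end{proof}
\end{theorem}

The restriction $k\geq1$ loses nothing, since $K_\epsilon\leq0$ means that
$\Delta_0\leq\beta\epsilon$ already.

\begin{remark*}\normalfont
    Local optimality of $\theta_0$ is used in~\cite{SS} as well, through Lemma 4.2 of
    that paper, although Theorem 7.1 there does not repeat the hypothesis. The last two
    claims above fail without it. Take $f(x)=e^{-x}$, so that $\beta=1$, with the single
    observation $x_1=1$ and $\theta_0(x)=x/2-\log2$. The density $e^{\theta_0}f$ has mean
    $2$, so Jensen's inequality gives $DL(\theta_0,V_\tau)\leq V_\tau(1)-V_\tau(2)\leq0$.
    Thus $h_0=0$ and $\theta_0$ is returned for every $\epsilon$, although
    $\Delta_0\geq L(0)-L(\theta_0)=\log2-\frac12>0$.
\end{remark*}

\subsection{Rate and termination}

The proof of the theorem is complete, but Lemma~\ref{lem:step} gives more. We will use
the bounds $L(\theta_1)\geq L(0)=0$ and
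\begin{equation}\label{eqn:L-slope}
    L(\eta)\leq\ell(\eta)\leq\eta(x_n)-\eta(0)\leq m(\eta)x_n
    \qquad(\eta\in\Theta\cap\V).
\end{equation}

\begin{corollary}\label{cor:rate}
    Put $A:=\max(\beta x_n,\beta^2x_n^2)$. Every iterate with $k\geq1$ satisfies
    $\Delta_k\leq A/k$.
    \begin{proof}
        By~\eqref{eqn:L-slope}, $\Delta_1\leq L(\hat\theta)\leq A$. If $k\geq1$ and
        $\Delta_{k+1}>A/(k+1)$, then~\eqref{eqn:recursion} gives
        \[
            \Delta_k>\frac A{k+1}+\frac{2A}{(k+1)^2}\geq\frac Ak.
        \]
        The claim follows by induction.
    \end{proof}
\end{corollary}

So accuracy $\beta\epsilon$ is reached in $O(1/\epsilon)$ steps, whereas the bound
in~\eqref{eqn:SS} is of order $1/\epsilon^2$. The stopping test is met within the same
order of steps.

\begin{corollary}\label{cor:termination}
    Algorithm~\ref{alg} terminates. If it takes at least two steps, then $L(\theta_2)>0$
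    and the number of steps is at most $3+2\sqrt{A/\delta}$, where
    \[
        \delta:=\frac{2\epsilon^2}{x_n^2+4\epsilon x_n/L(\theta_2)}.
    \]
    \begin{proof}
        If $\theta_2$ is produced, then $h_1>0$, and so $L(\theta_2)>L(\theta_1)\geq0$.
        Consider a step from $\theta_k$ with $k\geq2$, and put $m=m(\theta_k)$.
        By~\eqref{eqn:L-slope}, $mx_n\geq L(\theta_2)$. The function $\theta_k$ has no
        breakpoint $\sigma>x_n$: since $M$ has unbounded support by
        Assumption~\ref{assm:tail}, deleting the term $c_\sigma V_\sigma$ would strictly
        increase $L$. We may thus take $\eta=\theta_k$ and $s=4\epsilon/(mx_n^2)$
        in~\eqref{eqn:step}. As $DL(\theta_k,\theta_k)=0$ and $h_k>\epsilon$, this gives
        \[
            \Delta_k-\Delta_{k+1}\geq\frac{2\epsilon^2}{(1+s)x_n^2}\geq\delta.
        \]
        Hence, if $\theta_{2j}$ is produced for some $j\geq2$, then
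        $j\delta\leq\Delta_j\leq A/j$, and so $j\leq\sqrt{A/\delta}$.
    \end{proof}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The recursion~\eqref{eqn:recursion}, and with it the convergence of D\"umbgen's algorithm,
comes from three facts:
\begin{itemize}
    \item The refitted function is at least as good as any weighted average of $\theta_k$
        and $m(\hat\theta)V_{\tau_k}$.
    \item By the choice of $\tau_k$, the derivative of $L$ at $\theta_k$ in the direction
        $m(\hat\theta)V_{\tau_k}-\hat\theta$ is non-negative.
    \item That direction is a function whose oscillation is at most $\beta x_n$.
\end{itemize}
None of them involves the slope or intercept of $\theta_k$, or any moment of $f$.

\appendix

\section{Existence of the Maximizers}\label{appx:existence}

It suffices to maximize $\ell$ and then normalize. For $c,\sigma\in\R_{\geq0}^N$ put
\[
    F(c,\sigma):=\ell\Bigl(\sum_{j=1}^Nc_jV_{\sigma_j}\Bigr).
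\]
By Fatou's lemma $F$ is upper semicontinuous. Also $F(0,\sigma)=0$, while
$F(c,\sigma)=-\infty$ when $c\notin[0,\beta]^N$. So $F$ attains its maximum whenever
$\sigma$ is confined to a non-empty compact set. Fixing $\sigma$ to be a list of the
points of $S$ gives a maximizer on $\Theta\cap\V_S$. Taking $N=n$ and letting $\sigma$
range over $[0,x_n]^n$ gives a maximizer on $\Theta$, by Lemma~\ref{lem:tangents}.

\end{document}
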